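\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}

\title{Quality or Seeding in Social Networks: \\ A Short Proof of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Fazeli, Ajorlou and Jadbabaie on two firms that divide their budgets between product quality and seeding in a social network. We write the quality of each firm as an explicit function of one common parameter and fix that parameter by the intermediate value theorem. A single algebraic identity then shows that the resulting profile is a Nash equilibrium and, since the game is constant-sum, that it is unique. The proof uses no minimax theorem, no derivatives and no preliminary reduction of the action sets, and it covers all feasible budgets at once. The original statement needs two qualifications, which we show to be unavoidable. Uniqueness holds up to moving seeding among agents of equal centrality. The equilibrium formula holds when both qualities exceed their lower bound, and for a sufficiently small bound we determine exactly the budgets for which this happens. For the remaining budgets the formula is false, and we give the equilibrium explicitly.
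\end{abstract}

\section{Introduction}

A firm selling to a network of consumers can attract them by making a better product or by giving the product to influential people. Fazeli, Ajorlou and Jadbabaie \cite{faj} modeled this choice as a game between two firms with fixed budgets. Their main result \cite[Theorem~1]{faj} states that the game has a unique Nash equilibrium. In it, each firm seeds the agents down to a threshold of centrality, and the two thresholds determine the two qualities. Their proof first reduces each firm's action to a scalar. It then obtains existence and uniqueness from a variant of Sion's minimax theorem \cite{sion,alpcan}. Finally, it finds the form of the equilibrium from first order conditions, separately for the linear pieces and the kinks of the payoffs.

In this paper, we replace these three stages by a direct construction. One formula assigns an action to each firm for every value of a common parameter $m$. We choose $m$ as a zero of a continuous function on an interval, and write the loss from an arbitrary deviation as a sum of nonnegative terms. Existence, uniqueness and the threshold form all follow from this. The only outside result used is the intermediate value theorem.

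Two points in the original statement need care. First, agents of equal centrality are interchangeable, so the equilibrium is unique only under the convention of \cite{faj} that agents are seeded in a fixed order. Second, qualities in \cite{faj} are bounded below by an infinitesimal $\epsilon>0$, and the formula for the equilibrium assumes implicitly that this bound is slack. We prove existence and uniqueness up to ties for every $\epsilon>0$, and the formula whenever the bound is slack. We then show that, for small $\epsilon$, the bound is slack outside an explicit region of very unequal budgets, and that the formula is false inside that region. Thus we obtain the original theorem for all budgets for which it is true.

Seeding in networks has a large literature, including influence maximization \cite{kempe}, competitive contagion \cite{goyal} and other quality-seeding games \cite{mei}. The work closest to our argument concerns contests, since the game of \cite{faj} is a Tullock contest \cite{tullock} in which the cost of quality is forgone seeding. Szidarovszky and Okuguchi \cite{so} and Cornes and Hartley \cite{ch} proved existence and uniqueness for contests by reducing them to one equation in the total effort. Yamazaki allowed budget constraints and nondifferentiable technologies \cite{yam08}, and later gave a simpler proof in the differentiable case \cite{yam13}, which excludes the kinks present here. We borrow from this line of work the idea of solving one scalar equation. There, the functions in the equation are defined implicitly, and their continuity and monotonicity have to be established. Ours are continuous by inspection, and the proof of the theorem needs no monotonicity.

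Our parameter comes from a familiar property of two-player contests of ratio form: with a common prize, effort times marginal cost is the same for both players at an interior equilibrium (see, e.g., \cite{baik,malueg}). Our uniqueness step is the classical interchange of saddle points, which Sandomirskiy and Wincelberg \cite{sw} have recently put in a much wider setting that includes two-player contests. The constant-sum structure and the thresholds are already in \cite{faj}. The contribution of this paper is the explicit formula \eqref{Q}, the short proof built on it, and the exact range of validity of the theorem.

\section{The Spread Dynamics} \label{sec2}

We recall the model of \cite{faj}. The influence among $n$ agents is given by a row stochastic matrix $G$ with zero diagonal. Firms $a$ and $b$ offer products of qualities $q_a,q_b\geq\epsilon>0$. At time $t$, agent $i$ consumes $\frac12+y_i(t)$ of product $a$ and $\frac12-y_i(t)$ of product $b$. Myopic best responses of the agents lead to the update
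\begin{equation} \label{update}
\vec y(t+1)=W\vec y(t)+u\vec 1,\qquad W=\frac{G}{2\beta},\qquad
u=\frac{1+2(\alpha-\beta)}{4\beta}\cdot\frac{q_a-q_b}{q_a+q_b},
\end{equation}
where $\alpha$ and $\beta$ are parameters of the agents' payoffs. Firms discount the future by a factor $\delta$.

\begin{asm}
As in \cite{faj}, $\beta\leq\alpha$, $1+\alpha\leq2\beta$ and $0<\delta<1$.
\end{asm}

In particular $\beta\geq1$, so the centrality vector $v=(I-\delta W^T)^{-1}\vec1$ is well defined, $v_i\geq1$, and $\sum_i v_i=\frac{2\beta n}{2\beta-\delta}$. We number the agents so that $v_1\geq\cdots\geq v_n$, and we put $v_0=\infty$ and $v_{n+1}=0$. Multiplying \eqref{update} by $\delta^{t+1}$ and summing over $t$ gives
\begin{equation} \label{sum}
\sum_{t=0}^\infty\delta^t\,\vec1^T\vec y(t)=v^T\vec y(0)+\lambda\,\frac{q_a-q_b}{q_a+q_b},
\qquad \lambda=\frac{\delta(1+2(\alpha-\beta))n}{2(1-\delta)(2\beta-\delta)}>0.
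\end{equation}

\section{Optimal Budget Allocation} \label{sec3}

In this section we define the game and prove the theorem. A unit of seeding costs $c_s>0$ and a unit of quality costs $c_q>0$. An action of a firm with budget $K\geq c_q\epsilon$ is a pair $(\vec S,q)$ with
\begin{equation*}
\vec S\in[0,\tfrac12]^n,\qquad q\geq\epsilon,\qquad c_s\|\vec S\|_1+c_q q=K.
\end{equation*}
The firms have budgets $K_a$ and $K_b$, and their seeding sets $\vec y(0)=\vec S_a-\vec S_b$. Each firm maximizes the discounted consumption of its product. By \eqref{sum}, the utilities are
\begin{equation} \label{payoff}
U_a=\frac{n}{2(1-\delta)}+v^T\vec S_a-v^T\vec S_b+\lambda\,\frac{q_a-q_b}{q_a+q_b},
\qquad U_b=\frac{n}{1-\delta}-U_a.
\end{equation}
As in \cite{faj}, equilibria are in pure strategies. We say that a firm \emph{seeds in order} if it gives nothing to an agent until all earlier agents have received $\frac12$. Such an action is determined by its quality. Deviations are not required to be of this kind.

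The utilities depend on the qualities only through their ratio. We may therefore measure money in units of $c_s$ and quality, including $\epsilon$, in units of $c_s/c_q$. In the following lemma and in all proofs we use these units, so that $c_s=c_q=1$.

For $K\geq\epsilon$ and $m\geq0$, define
\begin{equation} \label{Q}
Q_K(m)=\max\left\{\epsilon,\ \max_{1\leq j\leq n+1}\min\left\{\frac{m}{v_j},\ K-\frac{j-1}{2}\right\}\right\},
\end{equation}
where $m/v_{n+1}=\infty$, so that the last term is $K-\frac n2$. The $j$-th term says that the firm, after filling the first $j-1$ agents, raises its quality to $m/v_j$ before it seeds agent $j$. Clearly $Q_K$ is continuous and $\max\{\epsilon,K-\frac n2\}\leq Q_K(m)\leq K$, so $Q_K(m)$ is a feasible quality.

\begin{lem} \label{lem1}
Let a firm choose $q=Q_K(m)$ and seed in order with the remaining $K-q$. Let $k$ be the first agent that is not fully seeded, with $k=n+1$ if there is none, and put $\tilde v=\max\{m/q,\,v_k\}$. Then
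\begin{enumerate}
\item[(i)] $v_i\leq\tilde v$ if $S_i<\frac12$, and $v_i\geq\tilde v$ if $S_i>0$;
\item[(ii)] $\tilde v=m/q$ if $q>\epsilon$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
If $S_i<\frac12$, then $i\geq k$ and $v_i\leq v_k\leq\tilde v$. If $S_i>0$, then $q<K-\frac{i-1}{2}$, so the $i$-th term of \eqref{Q} forces $q\geq m/v_i$. Since also $i\leq k$, we get $v_i\geq\tilde v$. If $q>\epsilon$, then $q$ equals the $j$-th term for some $j$. This gives $K-q\geq\frac{j-1}{2}$, that is $j\leq k$, and it gives $m/q\geq v_j\geq v_k$.
\end{IEEEproof}

The next theorem is Theorem~1 of \cite{faj}, with its two implicit conditions made explicit. We write $\tilde v_a,\tilde v_b$ for the thresholds called $\tilde v_k,\tilde v_l$ there.

\begin{thm} \label{thm1}
Let $\epsilon>0$ and $K_a,K_b\geq c_q\epsilon$. The game \eqref{payoff} has exactly one Nash equilibrium $(\vec S_a^*,q_a^*),(\vec S_b^*,q_b^*)$ in which both firms seed in order. Any other equilibrium differs from it only by moving seeding among agents of equal centrality. If $q_a^*,q_b^*>\epsilon$, then there are $k,l\in\{1,\ldots,n+1\}$ and thresholds $v_k\leq\tilde v_a\leq v_{k-1}$ and $v_l\leq\tilde v_b\leq v_{l-1}$ such that
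\begin{equation} \label{qualities}
q_a^*=2\lambda\,\frac{c_s}{c_q}\,\frac{\tilde v_b}{(\tilde v_a+\tilde v_b)^2},\qquad
q_b^*=2\lambda\,\frac{c_s}{c_q}\,\frac{\tilde v_a}{(\tilde v_a+\tilde v_b)^2},
\end{equation}
and
\begin{equation} \label{seeds}
\begin{aligned}
&S_{a_i}^*=\tfrac12\ \ (i<k),&& S_{a_k}^*=\frac{K_a}{c_s}-\frac{k-1}{2}-\frac{2\lambda\tilde v_b}{(\tilde v_a+\tilde v_b)^2}\in[0,\tfrac12),&& S_{a_i}^*=0\ \ (i>k),\\
&S_{b_i}^*=\tfrac12\ \ (i<l),&& S_{b_l}^*=\frac{K_b}{c_s}-\frac{l-1}{2}-\frac{2\lambda\tilde v_a}{(\tilde v_a+\tilde v_b)^2}\in[0,\tfrac12),&& S_{b_i}^*=0\ \ (i>l),
\end{aligned}
\end{equation}
where $\tilde v_a=v_k$ if $S_{a_k}^*>0$ and $\tilde v_b=v_l$ if $S_{b_l}^*>0$.\footnote{The index $n+1$ means that the firm seeds every agent fully. Its entry in \eqref{seeds} is then zero and its threshold is at most $v_n$, as in the footnote to the theorem in \cite{faj}.}
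\end{thm}

\begin{IEEEproof}
\emph{Existence.} The function
\begin{equation} \label{h}
h(m)=m-\frac{2\lambda\,Q_{K_a}(m)\,Q_{K_b}(m)}{\big(Q_{K_a}(m)+Q_{K_b}(m)\big)^2}
\end{equation}
is continuous, and the fraction lies in $(0,\frac\lambda2]$. Hence $h(0)<0\leq h(\frac\lambda2)$, and $h$ has a zero $m^*>0$. Apply Lemma~\ref{lem1} to both firms with $m=m^*$. This gives actions $\sigma_a^*=(\vec S_a^*,q_a^*)$ and $\sigma_b^*=(\vec S_b^*,q_b^*)$, indices $k,l$ and thresholds $\tilde v_a,\tilde v_b$. Put
\begin{equation} \label{p}
p_a=\frac{m^*}{q_a^*}=\frac{2\lambda q_b^*}{(q_a^*+q_b^*)^2},\qquad
p_b=\frac{m^*}{q_b^*}=\frac{2\lambda q_a^*}{(q_a^*+q_b^*)^2}.
\end{equation}
Let $\sigma_a=(\vec S,q)$ be any action of firm $a$. We have $\sum_i(S_{a_i}^*-S_i)=q-q_a^*$ by the budget constraint, and
\begin{equation*}
\lambda\,\frac{q_a^*-q_b^*}{q_a^*+q_b^*}-\lambda\,\frac{q-q_b^*}{q+q_b^*}
=p_a(q_a^*-q)\,\frac{q_a^*+q_b^*}{q+q_b^*}
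=p_a(q_a^*-q)+p_a\frac{(q-q_a^*)^2}{q+q_b^*}.
\end{equation*}
Therefore
\begin{equation} \label{loss}
\begin{split}
U_a(\sigma_a^*,\sigma_b^*)-U_a(\sigma_a,\sigma_b^*)
={}&\sum_{i=1}^n(v_i-\tilde v_a)(S_{a_i}^*-S_i)\\
&+(\tilde v_a-p_a)(q-q_a^*)+p_a\frac{(q-q_a^*)^2}{q+q_b^*}.
\end{split}
\end{equation}
Every term on the right is nonnegative. Indeed, by (i), $S_{a_i}^*=\frac12$ when $v_i>\tilde v_a$ and $S_{a_i}^*=0$ when $v_i<\tilde v_a$. Also $\tilde v_a\geq p_a$, and by (ii) equality holds unless $q_a^*=\epsilon\leq q$. The same argument applies to firm $b$, so $(\sigma_a^*,\sigma_b^*)$ is an equilibrium.

\emph{Uniqueness.} Let $(\sigma_a,\sigma_b)$ be any equilibrium. Firm $a$ maximizes $U_a$ and firm $b$ minimizes it, so
\begin{equation*}
U_a(\sigma_a^*,\sigma_b^*)\leq U_a(\sigma_a^*,\sigma_b)\leq U_a(\sigma_a,\sigma_b)\leq U_a(\sigma_a,\sigma_b^*).
\end{equation*}
Hence every term on the right of \eqref{loss} vanishes. This means that $q=q_a^*$, and that $S_i=S_{a_i}^*$ whenever $v_i\neq\tilde v_a$. The same holds for firm $b$.

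\emph{Form.} If $q_a^*,q_b^*>\epsilon$, then $\tilde v_a=p_a$ and $\tilde v_b=p_b$ by (ii). Adding the equations in \eqref{p} gives $q_a^*+q_b^*=2\lambda/(\tilde v_a+\tilde v_b)$, and substituting this back gives \eqref{qualities}. Then \eqref{seeds} is the budget constraint, and the conditions on the thresholds are (i) for agents $k-1,k$ and $l-1,l$.
\end{IEEEproof}

When the budgets are equal, $h(m)=m-\frac\lambda2$ and there is no equation left to solve.

\begin{cor} \label{cor1}
If $K_a=K_b=K\geq c_q\epsilon$, then
\begin{equation*}
q_a^*=q_b^*=\max\left\{\epsilon,\ \frac{c_s}{c_q}\max_{1\leq j\leq n+1}\min\left\{\frac{\lambda}{2v_j},\ \frac{K}{c_s}-\frac{j-1}{2}\right\}\right\}.
\end{equation*}
\end{cor}

The proof of the theorem is complete. The next two subsections show that its qualifications cannot be removed.

\subsection{Effect of the Budgets on the Form of the Equilibrium}

In this subsection we determine when $q_a^*,q_b^*>\epsilon$ in the regime of \cite{faj}, where $\epsilon$ is infinitesimal.

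\begin{prop} \label{prop1}
Fix $0<K_a\leq K_b$, put $r=\lceil 2K_a/c_s\rceil$, and let $\epsilon>0$ be sufficiently small. If
\begin{equation} \label{exception}
\frac{K_a}{c_s}\leq\frac n2\qquad\text{and}\qquad\frac{K_b}{c_s}\geq\frac n2+\frac{2\lambda}{v_r},
\end{equation}
then $q_a^*=\epsilon$, firm $b$ seeds every agent fully, and no equilibrium has the form stated in Theorem~\ref{thm1}. For all other budgets $q_a^*,q_b^*>\epsilon$, so the equilibrium has that form.
\end{prop}
\begin{IEEEproof}
The function $Q_K(m)$ is nondecreasing in $K$ and in $m$. In particular $q_a^*\leq q_b^*$, and it suffices to decide whether $q_a^*=\epsilon$. If $K_a>\frac n2$, then $q_a^*\geq K_a-\frac n2>\epsilon$. So let $K_a\leq\frac n2$, which gives $r\leq n$, and take $\epsilon<K_a-\frac{r-1}{2}$. The quantity $K_a-\frac{j-1}{2}$ exceeds $\epsilon$ for $j\leq r$ and is nonpositive for $j>r$. Thus $Q_{K_a}(m)=\epsilon$ if and only if $m\leq\epsilon v_r$.

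Every zero of $h$ yields the equilibrium, and \eqref{p} recovers the zero from the qualities. Hence $m^*$ is the only zero of $h$, and $h(m)\geq0$ if and only if $m\geq m^*$. It follows that $q_a^*=\epsilon$ if and only if $h(\epsilon v_r)\geq0$, that is,
\begin{equation} \label{test}
v_r\geq\frac{2\lambda z}{(\epsilon+z)^2},\qquad\text{where } z=Q_{K_b}(\epsilon v_r).
\end{equation}
If $K_b\leq\frac n2$, then $\epsilon\leq z\leq\epsilon v_r/v_n$. The right side of the inequality is then at least $\lambda/(2z)$, so \eqref{test} fails for small $\epsilon$. If $K_b>\frac n2$, then $z=K_b-\frac n2$ for small $\epsilon$, and the right side increases to $2\lambda/z$ as $\epsilon$ decreases to zero. So for small $\epsilon$, \eqref{test} is equivalent to \eqref{exception}.

Finally, assume \eqref{exception}. Then $K_b-\frac n2\leq q_b^*\leq z=K_b-\frac n2$, so firm $b$ seeds every agent fully. Solving \eqref{qualities} for the threshold would give
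\begin{equation*}
\tilde v_a=\frac{2\lambda q_b^*}{(q_a^*+q_b^*)^2}<\frac{2\lambda}{q_b^*}\leq v_r.
\end{equation*}
However, the seeding budget $K_a-\epsilon$ lies strictly between $\frac{r-1}{2}$ and $\frac r2$, so \eqref{seeds} requires $k=r$ and $\tilde v_a=v_r$.
\end{IEEEproof}

\begin{ex} \label{ex1}
Take the parameters of \cite[Example~1]{faj}, namely $n=15$, $\alpha=\beta=c_s=c_q=1$ and $\delta=\frac12$, so that $\lambda=5$. Let $K_a=2$ and $K_b=18$. The failure of the formula can be checked directly, on any graph. Firm $b$ can spend at most $7.5$ on seeding, so $q_b\geq10.5$. Then \eqref{qualities} gives $\tilde v_a<10/10.5<1\leq v_n$. This forces firm $a$ to seed every agent fully, at a cost of $7.5>K_a$.
\end{ex}

\subsection{Effect of the Network Structure on Uniqueness}

If the centralities are distinct, Theorem~\ref{thm1} gives a unique equilibrium without any convention. Otherwise, moving a firm's seeding among agents of equal centrality changes neither $v^T\vec S$ nor $q$, so every feasible move of this kind preserves equilibrium. The theorem therefore describes the whole set of equilibria.

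\begin{ex}
Keep the parameters of Example~\ref{ex1}, but let $K_a=K_b=2$ and $\epsilon<\frac{15}{8}$. Let $G$ be doubly stochastic, so that $v_i=\frac43$ for all $i$. Corollary~\ref{cor1} gives $q_a^*=q_b^*=\frac{15}{8}$, and the seeding budget is $\frac18$, in agreement with \cite{faj}. Each firm can divide this amount among the agents in any way, so there is a continuum of equilibria.
\end{ex}

\section{Conclusion}

We proved the equilibrium theorem of \cite{faj} from the explicit formula \eqref{Q}, the intermediate value theorem and the identity \eqref{loss}. The equilibrium exists for all feasible budgets and is unique up to ties in centrality. For a sufficiently small lower bound on quality, it has the form stated in \cite{faj} except in the region \eqref{exception} and its mirror image. In that region the richer firm seeds the whole network, and the poorer firm keeps its quality at the minimum and spends the rest on seeding.

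\end{document}
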